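\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}

\title{The exact number of lags for bias corrected minimum distance estimation of ARFIMA$(p,d,q)$ processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how many sample autocorrelations are needed to estimate an ARFIMA$(p,d,q)$ model. With lags $1,\dots,2(p+q)+1$, the bias corrected minimum distance estimator (BCMDE) of Lana, Franco and Ndreca is shown to be consistent for $d<1/2$ and asymptotically normal for $d<1/4$. No injectivity or rank condition is assumed, and the mean may depend on any $o(T)$ deterministic regressors, where $T$ is the sample size. With one more lag, a smooth mean and a suitable weighting matrix, the estimator is asymptotically normal at rate $\sqrt T$ for all $d<1/2$. Both numbers are optimal for every $p$ and $q$. No function of the first $2(p+q)$ sample autocorrelations estimates $d$ consistently over the whole model, and no function of the first $2(p+q)+1$ does so locally uniformly at rate $\sqrt T$.
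\end{abstract}

\section{Introduction}

The ARFIMA$(p,d,q)$ model (Granger and Joyeux, 1980; Hosking, 1981) extends the ARMA$(p,q)$ model by a memory parameter $d$. An ARMA$(p,q)$ model is determined by its first $p+q$ autocorrelations, so one might expect $p+q+1$ autocorrelations to determine an ARFIMA$(p,d,q)$ model. We show that this is false unless $p=q=0$, and that the correct number is $2(p+q)+1$.

The question matters for the minimum distance estimator (MDE) of Tieslau {\it et al.} (1996), which matches finitely many sample autocorrelations to their theoretical values and has a normal limit at rate $\sqrt T$ for $d<1/4$. Hosking (1996) showed that differences of sample autocovariances keep this rate for all $d<1/2$, and Chung and Schmidt (1995) used such functions of the autocorrelations for minimum distance estimation. Other proposals filter the data first. Mayoral (2007) uses residual autocorrelations and obtains an efficient estimator for $d>-3/4$, while Zevallos and Palma (2013) use a fractionally filtered series. These last two estimators are not functions of a fixed number of autocorrelations of the observed series.

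Estimation of the mean makes the sample autocorrelations biased. For this reason Lana {\it et al.} (2018) replaced the theoretical autocorrelations by ratios of expected sample autocovariances, which gives the bias corrected minimum distance estimator (BCMDE). Their Theorem 1 proves consistency under the assumption that the chosen autocorrelations are an injective function of the parameters. They check this assumption for one-parameter models only. They check their other hypothesis, uniform decay of the bias, for a constant or linear mean when $\sum|\phi_i|<1$. Their Theorem 2 gives asymptotic normality for ARFIMA$(0,d,0)$ with $d<1/4$ and constant mean, a remark adds AR$(1)$ and MA$(1)$, and the case of several parameters is left open.

The main objective of this work is to replace the injectivity assumption by an explicit number of lags and to prove that this number cannot be lowered. The threshold is $2(p+q)+1$ for consistency, and $2(p+q)+2$ for the rate $\sqrt T$ over the whole stationary range. The BCMDE attains both, and the lower bounds hold for every estimator built from the same sample autocorrelations. To our knowledge these thresholds are new for all $(p,q)\neq(0,0)$. We also obtain the limit distribution of the BCMDE for all $p$ and $q$. For $d<1/4$ it holds with any $o(T)$ regressors, a setting in which the uncorrected MDE can lose the rate $\sqrt T$.

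Sufficiency rests on counting sign changes, as in the theory of Chebyshev systems (Karlin and Studden, 1966). Necessity is harder. It combines rational interpolation of $y^\delta$ and $\log y$, a classical construction (see Gonchar and L\'opez, 1978), with a fixed point argument and a proof that the resulting roots stay away from the unit circle.

Section 2 defines the model and the estimator. Section 3 studies identification and the bias of the sample autocovariances. Section 4 contains the main theorems, Section 5 gives two examples and Section 6 concludes. The proofs are collected in the appendices.

\section{ARFIMA processes and minimum distance estimation}

\subsection{Definition of the model}

Put $n=p+q$, $\phi(z)=1-\phi_1z-\dots-\phi_pz^p$ and $\theta(z)=1+\theta_1z+\dots+\theta_qz^q$. Let $\cL\subset\mathbb R^{n+1}$ be the open set of vectors $\lambda=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q,d)'$ such that $d<1/2$ and $\phi,\theta$ have no zeros in $|z|\le1$. No lower bound is imposed on $d$. We observe
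\[
X_t=\mu_t+Y_t,\qquad Y_t=(1-B)^{-d}\frac{\theta(B)}{\phi(B)}a_t,\qquad t=1,\dots,T,
\]
where $B$ is the backward shift and the $a_t$, $t\in\mathbb Z$, are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. In the variable $y=\sin^2(\omega/2)$, the spectral density of $Y_t$ is
\begin{equation}\label{spec}
f(\omega)=\frac{\sigma^2}{2\pi}(4y)^{-d}\frac{Q(y)}{P(y)}.
\end{equation}
Here $P=|\phi(e^{i\omega})|^2$ and $Q=|\theta(e^{i\omega})|^2$ are polynomials in $y$ of degrees at most $p$ and $q$, positive on $[0,1]$. Integrals in $\omega$ are over $[-\pi,\pi]$. We write $\gamma_k=\int\cos(k\omega)f\,d\omega$, $\rho_k=\gamma_k/\gamma_0$ and $\varrho(\lambda)=(\rho_1,\dots,\rho_m)'$. The Jacobian matrix of $\varrho$ is denoted by $D$.

We call $\lambda$ \emph{regular} if $\phi$ and $\theta$ have no common zero, and $\deg\phi=p$ or $\deg\theta=q$. This is the usual condition for the whole spectral density to determine $\lambda$.

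The vector $(\mu_1,\dots,\mu_T)'$ is an unknown element of a known, non-random subspace $\cZ_T\subset\mathbb R^T$, the span of the regressors. Throughout the paper we assume
\[
r_T=\dim\cZ_T=o(T).
\]
Where stated, we also use the following smoothness condition. There is a constant $c_0$ such that all $z\in\cZ_T$, extended by zero outside $1,\dots,T$, satisfy
\begin{equation}\label{S}
\sum_{t\in\mathbb Z}(z_t-z_{t-1})^2\le c_0T^{-1/2}\sum_{t}z_t^2 .\tag{S}
\end{equation}
It holds for a constant mean and for polynomial trends of fixed degree, even with $T^{-1}$ in place of $T^{-1/2}$.

\subsection{Estimation}

Let $e_1,\dots,e_T$ be the least squares residuals of $X_1,\dots,X_T$ on $\cZ_T$, and put
\[
\hat\gamma_k=\frac1{T-k}\sum_{t=1}^{T-k}e_te_{t+k},\qquad
\hat\rho_k=\frac{\hat\gamma_k}{\hat\gamma_0},\qquad
\rho_{T,k}(\lambda)=\frac{E_\lambda\hat\gamma_k}{E_\lambda\hat\gamma_0}.
\]
Let $\hat\varrho$ and $\varrho_T(\lambda)$ collect the last two quantities for $k=1,\dots,m$. Neither $\varrho_T$ nor the law of $\hat\varrho$ depends on $\mu_t$ or on the scale of $a_t$. Given a compact set $\Lambda\subset\cL$ that contains the true value $\lambda_0$, the BCMDE $\hat\lambda$ is a measurable minimizer over $\Lambda$ of
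\begin{equation}\label{crit}
(\hat\varrho-\varrho_T(\lambda))'W_T(\hat\varrho-\varrho_T(\lambda)).
\end{equation}
The symmetric matrix $W_T$ may be random, and it converges in probability to a non-random positive definite matrix $W$. The MDE uses $\varrho$ in place of $\varrho_T$.

\section{Identification and bias of the autocorrelations}

\subsection{The number of autocorrelations that determine the model}

The first proposition supplies the injectivity and rank conditions on which minimum distance estimation depends.

\begin{proposition}\label{P1}
Let $m\ge2n+1$ and $\lambda,\lambda^*\in\cL$. If $\varrho(\lambda)=\varrho(\lambda^*)$, then the two spectral densities are proportional, so $d=d^*$. If in addition $\lambda$ is regular, then $\lambda=\lambda^*$. At every regular point, $D$ has rank $n+1$. Proof in Appendix A.
\end{proposition}

The next proposition shows that one lag fewer is never enough. Its second part is used for the rate of convergence.

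\begin{proposition}\label{P2}
Let $p,q\ge0$.

(i) For any $-1/2<d_1<d_2<1/2$ there are regular $\lambda_1,\lambda_2\in\cL$, with memory parameters $d_1,d_2$, such that $\rho_k(\lambda_1)=\rho_k(\lambda_2)$ for $k=1,\dots,2n$.

(ii) For any $d<1/2$ there are a point $(\lambda_0,\sigma_0^2)$, with $\lambda_0$ regular and of memory parameter $d$, and a direction $u\in\mathbb R^{n+2}$ with $d$-component $1$, such that at this point $\partial_u(\gamma_0-\gamma_k)=0$ for $k=1,\dots,2n+1$.

Proof in Appendix B.
\end{proposition}

\subsection{Sample autocovariances under general regressors}

Let $v_k=\gamma_0-\gamma_k$ and $\hat v_k=\hat\gamma_0-\hat\gamma_k$, with vectors $v,\hat v$ indexed by $k=1,\dots,m$. When $Ea_t^4<\infty$, put $\kappa=Ea_t^4/\sigma^4-3$. Parts (iii) and (iv) below extend limit theorems of Hannan (1976) and Hosking (1996) to regression residuals. They are centred at the exact expectations, since the bias need not be $o(T^{-1/2})$.

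\begin{proposition}\label{P3}
(i) $E_\lambda\hat\gamma_k\to\gamma_k$ and $\varrho_T\to\varrho$, together with their first derivatives in $\lambda$, uniformly on compact subsets of $\cL$.

(ii) $\hat\gamma_k\to\gamma_k$ in probability.

(iii) If $Ea_t^4<\infty$ and $d<1/4$, then $\sqrt T(\hat\gamma_k-E\hat\gamma_k)_{0\le k\le m}$ converges in distribution to $N(0,V)$, where
\[
V_{ij}=4\pi\int\cos(i\omega)\cos(j\omega)f^2\,d\omega+\kappa\gamma_i\gamma_j .
\]

(iv) If $Ea_t^4<\infty$ and \eqref{S} holds, then for every $d<1/2$ the vector $\sqrt T(\hat v-E\hat v)$ converges in distribution to $N(0,V^*)$, where
\[
V^*_{ij}=4\pi\int(1-\cos i\omega)(1-\cos j\omega)f^2\,d\omega+\kappa v_iv_j .
\]
If the true parameter is instead a sequence $\lambda_T\to\lambda\in\cL$, then $\hat\gamma_k\to\gamma_k(\lambda)$ in probability and $\sqrt T(\hat v-E\hat v)=O_P(1)$.

Proof in Appendix C.
\end{proposition}

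\section{Bias corrected minimum distance estimator}

The first two theorems strengthen Theorems 1 and 2 of Lana {\it et al.} (2018) for ARFIMA models with lags $1,\dots,m$. All limiting quantities are evaluated at $\lambda_0$.

\begin{theorem}\label{T1}
If $m\ge2(p+q)+1$, then $\hat d\to d_0$ in probability. If in addition $\lambda_0$ is regular, then $\hat\lambda\to\lambda_0$ in probability. Proof in Appendix D.
\end{theorem}

\begin{theorem}\label{T2}
Let $m\ge2(p+q)+1$ and $Ea_t^4<\infty$. If $\lambda_0$ is a regular interior point of $\Lambda$ with $d_0<1/4$, then
\[
\sqrt T(\hat\lambda-\lambda_0)\to N\big(0,(D'WD)^{-1}D'WCWD(D'WD)^{-1}\big)
\]
in distribution, where $C_{ij}=4\pi\gamma_0^{-2}\int(\cos i\omega-\rho_i)(\cos j\omega-\rho_j)f^2\,d\omega$. Proof in Appendix D.
\end{theorem}

\begin{remark}
There is no lower bound on $d_0$ in Theorem \ref{T2}, and only the number of regressors is restricted. The theorem therefore applies after the data and the regressors are differenced $s$ times. In this way it covers stationary and integrated models with any $d_0<s+1/4$, even if the series is overdifferenced.
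\end{remark}

\begin{remark}
With $W=C^{-1}$, the limit covariance tends to that of the Whittle estimator as $m\to\infty$. To see this, let $s=u'\nabla_\lambda\log f$, so that $\int s\,d\omega=0$ and $(Du)_k=\gamma_0^{-1}\int(\cos k\omega-\rho_k)fs\,d\omega$. Then $4\pi u'D'C^{-1}Du$ is the squared $L^2$ norm of the projection of $s$ on the span of $(\cos k\omega-\rho_k)f$, $k\le m$. Since $f>0$ almost everywhere, the union of these spans is dense among even $L^2$ functions with integral zero. Hence $u'D'C^{-1}Du\to(4\pi)^{-1}\int s^2d\omega$.
\end{remark}

For $d\ge1/4$, the slow fluctuations of $\hat\varrho$ lie in the direction $\one-\varrho$, where $\one=(1,\dots,1)'$ (Hosking, 1996). In the spirit of Chung and Schmidt (1995), we remove this direction, here through the weighting matrix. Let $\hat\Pi$ and $\Pi$ be the orthogonal projections on the orthogonal complements of $\one-\hat\varrho$ and $\one-\varrho(\lambda_0)$, and put $W_0=\Pi W\Pi$.

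We call an estimator \emph{locally uniformly $\sqrt T$-consistent} at $\lambda_0$ if its error is $O_P(T^{-1/2})$ under every sequence of true parameters $\lambda_T\to\lambda_0$.

\begin{theorem}\label{T3}
Let $m\ge2(p+q)+2$ and $Ea_t^4<\infty$, and assume \eqref{S}. Let $\hat\lambda$ minimize \eqref{crit} with $\hat\Pi W_T\hat\Pi$ in place of $W_T$. If $\lambda_0$ is a regular interior point of $\Lambda$, with any $d_0<1/2$, then
\[
\sqrt T(\hat\lambda-\lambda_0)\to N\big(0,(D'W_0D)^{-1}D'W_0C^*W_0D(D'W_0D)^{-1}\big)
\]
in distribution, where $C^*_{ij}=4\pi\gamma_0^{-2}\int(1-\cos i\omega)(1-\cos j\omega)f^2\,d\omega$. Moreover, $\hat\lambda$ is locally uniformly $\sqrt T$-consistent at $\lambda_0$. Proof in Appendix D.
\end{theorem}

The last theorem shows that no other weighting, bias correction or use of the same statistics can lower either number of lags.

\begin{theorem}\label{T4}
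Let $p,q\ge0$, let $a_t$ be Gaussian and let $\cZ_T$ consist of the constant vectors.

(i) For any $-1/2<d_1<d_2<1/4$ there are regular $\lambda_1,\lambda_2$, with memory parameters $d_1,d_2$, such that no sequence of measurable functions of $(\hat\rho_1,\dots,\hat\rho_{2(p+q)})$ is consistent for $d$ at both points.

(ii) For any $d\in(1/4,1/2)$ there are a regular $\lambda_0$ with memory parameter $d$, and a vector $\bar u\in\mathbb R^{n+1}$ with $d$-component $1$, with the following property. If
\[
h_T=o\big(\min\{T^{2d-1},T^{-1/4}\}\big),
\]
then the total variation distance between the laws of $(\hat\rho_1,\dots,\hat\rho_{2(p+q)+1})$ under $\lambda_0$ and $\lambda_0+h_T\bar u$ tends to zero. In particular, no estimator of $d$ based on this vector is locally uniformly $\sqrt T$-consistent at $\lambda_0$.

Proof in Appendix E.
\end{theorem}

\section{Examples}

\subsection{Long and short memory models with the same first two autocorrelations}

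The ARFIMA$(0,1/5,0)$ process has autocorrelations $c_k=1,\frac14,\frac16,\frac{11}{84}$ at lags $k=0,1,2,3$. After the filter $1+\theta_1B$, its autocovariances are proportional to $c_k+x(c_{k-1}+c_{k+1})$, where $x=\theta_1/(1+\theta_1^2)$. For $x=-7/16$ these equal $\frac{25}{32},-\frac{25}{96},0$ at lags $0,1,2$. Hence the ARFIMA$(0,d,1)$ models with
\[
(\theta_1,d)=\Big(\frac{\sqrt{15}-8}{7},\frac15\Big)\qquad\text{and}\qquad(\theta_1,d)=\Big(\frac{\sqrt5-3}{2},0\Big)
\]
both have $(\rho_1,\rho_2)=(-1/3,0)$. With as many lags as parameters, the autocorrelations do not even reveal whether long memory is present.

\subsection{A design in which the bias correction is necessary}

Let $p=q=0$, $m=1$ and $d_0=0$, with $0$ interior to $\Lambda$. Let the mean be constant on each of $r_T$ blocks of equal length. Direct calculation gives
\[
E\hat\gamma_0=\sigma^2\Big(1-\frac{r_T}T\Big),\qquad \rho_{T,1}(0)=-\frac{r_T}{T-1}.
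\]
By Proposition \ref{P3}, $\hat\rho_1=-r_T/(T-1)+O_P(T^{-1/2})$. With probability tending to one the MDE is $\hat\rho_1/(1+\hat\rho_1)$. If $r_T/\sqrt T\to\infty$, then $\sqrt T$ times the MDE tends to $-\infty$ in probability. For the BCMDE, Theorem \ref{T2} gives $\sqrt T\hat d\to N(0,1)$ whenever $r_T=o(T)$.

\section{Concluding remarks}

Adding the single parameter $d$ to an ARMA$(p,q)$ model raises the number of autocorrelations needed for identification from $p+q$ to $2(p+q)+1$. One further lag is necessary and sufficient for locally uniform $\sqrt T$-consistency at all regular stationary parameters. The BCMDE attains both bounds.

The lower bounds concern the model as a whole, and fewer lags may suffice on a smaller parameter set. They also concern consecutive lags starting at one. We do not know whether some other set of $2(p+q)$ lags can identify the model.

\appendix

\section{Proof of Proposition \ref{P1}}

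Let $F$ be continuous on $(0,1)$ with exactly $j<\infty$ zeros. Its \emph{sign polynomial} is $\chi(y)=\pm\prod(y-y_i)$, where the product runs over the zeros at which $F$ changes sign, and the sign is chosen so that $\chi F>0$ outside a finite set. It has degree at most $j$. Consequently, a continuous function orthogonal to all polynomials of degree at most $l$, for a measure with positive density on $(0,1)$, has at least $l+1$ zeros there.

\begin{lemma}\label{L1}
Let $\cN,\cD$ be polynomials positive on $(0,1)$, and let $\alpha\in\mathbb R$. Unless it is constant, $y^\alpha\cD/\cN$ takes each value at most $\deg\cN+\deg\cD+1$ times in $(0,1)$.
\end{lemma}

\begin{proof}
Its logarithmic derivative, multiplied by $y\cN\cD$, is $\alpha\cN\cD+y(\cD'\cN-\cD\cN')$. This is a nonzero polynomial of degree at most $\deg\cN+\deg\cD$. Apply Rolle's theorem.
\end{proof}

\textbf{Injectivity.} Choose the innovation variances so that both processes have $\gamma_0=1$. Since $\cos k\omega$ is a polynomial in $y$ of exact degree $k$, the difference $f-f^*$ is orthogonal to all polynomials in $y$ of degree at most $2n+1$. It therefore has at least $2n+2$ zeros in $0<y<1$. But $f/f^*$ is a multiple of $y^{d^*-d}QP^*/(PQ^*)$. By Lemma \ref{L1} it must be constant, so $f=f^*$. Letting $y\to0$ gives $d=d^*$.

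The function $\theta\phi^*/(\phi\theta^*)$ is analytic and has no zeros on the closed unit disc. It has constant modulus on the circle and equals one at the origin. Thus $\theta\phi^*=\phi\theta^*$. If $\lambda$ is regular, coprimality gives $\phi^*=g\phi$ and $\theta^*=g\theta$ for a polynomial $g$, and the degree condition forces $g=1$.

\textbf{Rank.} Let $\lambda$ be regular and $Du=0$. Append to $u$ a $\sigma^2$-component such that $\partial_u\gamma_0=0$. Then $\partial_u\gamma_k=0$ for $0\le k\le m$. Hence $s=\partial_u\log f$ is orthogonal, with weight $f$, to all polynomials in $y$ of degree at most $2n+1$, and it has at least $2n+2$ zeros. By \eqref{spec},
\[
s=-u_d\log y+\frac{A}{PQ},\qquad \deg A\le n,
\]
where $u_d$ is the $d$-component of $u$. So $y(PQ)^2s'$ is a polynomial of degree at most $2n$ with at least $2n+1$ zeros. It follows that $s$ is constant, hence zero, and then $u_d=0$.

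Write $\dot\theta=\partial_u\theta$ and $\dot\phi=\partial_u\phi$. The function $\dot\theta/\theta-\dot\phi/\phi$ is analytic on the closed disc, has constant real part on the circle and vanishes at the origin. Thus $\dot\theta\phi=\dot\phi\theta$. Regularity gives $(\dot\phi,\dot\theta)=g(\phi,\theta)$ with $g$ constant, and evaluation at the origin gives $g=0$. So $u=0$. \qed

\section{Proof of Proposition \ref{P2}}

For $b\in[0,\infty]$ put $\ell_b(y)=(y+b)/(1+b)$, with $\ell_\infty=1$. It is continuous in $b$, and $y\le\ell_b(y)\le1$ on $[0,1]$. If $0<b<\infty$, write $b=(1-\alpha)^2/(4\alpha)$ with $0<\alpha<1$. Then $\ell_b$ is a positive multiple of $|1-\alpha e^{i\omega}|^2$, so it is an admissible factor of $P$ or $Q$ in \eqref{spec}.

For $x=(x_1,\dots,x_{2n+1})\in(0,1]^{2n+1}$, put $\Omega_x(y)=\prod_i(y-x_i)$. The following lemma is the classical construction of multipoint Pad\'e approximants. We include the proof.

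\begin{lemma}\label{L2}
Let $g(y)=y^\delta$ with $0<\delta<1$, or $g(y)=\log y$. There are $w_0\in\mathbb R$, $w_1,\dots,w_n>0$ and $0<b_1<\dots<b_n$, all continuous in $x$, such that $R(y)=w_0-\sum_{j=1}^nw_j/(y+b_j)$ satisfies
\[
g(y)-R(y)=\Omega_x(y)J_x(y),\qquad y>0,
\]
where $J_x(y)$ is positive and jointly continuous in $(x,y)$. If $g=y^\delta$, then also $R=c\prod_j\ell_{a_j}/\prod_j\ell_{b_j}$, where $0<c\le1$ and $0<a_1<b_1<\dots<a_n<b_n$, and $c,a_j$ are continuous in $x$.
\end{lemma}

\begin{proof}
Let $d\tau=\pi^{-1}\sin(\pi\delta)t^\delta dt$ on $(0,\infty)$ in the first case, and $d\tau=dt$ in the second. Put $d\tau_x=d\tau/\prod_i(t+x_i)$ and $A(t)=\prod_{i\ge2}(t+x_i)$. In both cases
\[
g(y)=g(x_1)+(y-x_1)\int\frac{d\tau(t)}{(y+t)(x_1+t)}=g(x_1)+(y-x_1)\int\frac{A(t)}{y+t}\,d\tau_x(t).
\]
The moments of $\tau_x$ up to order $2n-1$ are finite and continuous in $x$. Its $n$-point Gauss quadrature rule has nodes $0<b_1<\dots<b_n$ and positive weights, all continuous in $x$, and is exact up to degree $2n-1$. Define $R$ by using this rule in place of $\tau_x$ in the last integral. Then $R$ has the stated form.

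Let $\cD=\prod_j\ell_{b_j}$. The polynomial $A(t)-A(-y)\cD(-t)^2/\cD(y)^2$ in $t$ has degree at most $2n$ and vanishes at $t=-y$. Its quotient by $y+t$ is therefore integrated exactly. Since $\cD(-t)$ vanishes at the nodes and $(y-x_1)A(-y)=\Omega_x(y)$,
\[
g(y)-R(y)=\frac{\Omega_x(y)}{\cD(y)^2}\int\frac{\cD(-t)^2}{y+t}\,d\tau_x(t).
\]
This proves the first assertion.

For $g=y^\delta$ the formula also holds at $y=0$, where it gives $R(0)>0$. At $y=1$ it gives $R(1)\le1$. The function $R$ increases from $-\infty$ to $+\infty$ between consecutive poles, and it increases from $-\infty$ to the right of $-b_1$. So it has one zero between each pair of consecutive poles and one in $(-b_1,0)$. Call these zeros $-a_j$ and take $c=R(1)$.
\end{proof}

We also use the following fixed point argument. Let $\nu$ be a finite measure with positive density on $(0,1)$, and let $0<\varepsilon<1$. Suppose $F_x=\Omega_xh_x$, with $h_x(y)$ positive and jointly continuous. Map $x$ to the ordered zeros of the orthogonal polynomial of degree $2n+1$ for the measure $h_x\,d\nu$ on $[\varepsilon,1]$. This maps the compact convex set $\{\varepsilon\le x_1\le\dots\le x_{2n+1}\le1\}$ continuously into itself. By Brouwer's theorem there is a fixed point $x(\varepsilon)$, and $F=F_{x(\varepsilon)}$ satisfies
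\begin{equation}\label{orth}
\int_\varepsilon^1\chi F\,d\nu=0\qquad\text{for every polynomial $\chi$ of degree at most $2n$.}
\end{equation}
The remaining task is to let $\varepsilon\to0$ without losing a root.

\medskip
\textbf{Part (i).} Let $\delta=d_2-d_1$ and $d\nu=y^{-d_2-1/2}(1-y)^{-1/2}dy$, which corresponds to $y^{-d_2}d\omega$ on $(0,\pi)$. Apply Lemma \ref{L2} to $y^\delta$ and factor
\[
\cN=\prod_j\ell_{a_j}=P_1Q_2,\qquad \cD=\prod_j\ell_{b_j}=P_2Q_1,
\]
where $P_1$ and $P_2$ consist of the first $p$ factors. Put
\[
F_x=\frac{Q_1}{P_1}(y^\delta-R)=y^\delta\frac{Q_1}{P_1}-c\frac{Q_2}{P_2},
\]
and take $x=x(\varepsilon)$, so that \eqref{orth} holds. Along a sequence $\varepsilon\to0$, the number $c$ converges in $[0,1]$ and all $a_j,b_j$ converge in $[0,\infty]$. Mark limits with a star. Then $F\to F_*$ pointwise on $(0,1)$.

Let $k$ be the number of $b_j$ that tend to zero. By interlacing, the number of $a_j$ that tend to zero is $k+i$, with $i\in\{0,1\}$. Write $\cD_*=y^k\tilde\cD$ and $\cN_*=y^{k+i}\tilde\cN$, with $\tilde\cD,\tilde\cN$ positive on $[0,1]$. Then $F_*$ has the sign of
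\[
y^{\delta-i}\tilde\cD-c_*\tilde\cN .
\]
Since $\delta-i$ is not an integer, Lemma \ref{L1} shows that $F_*$ has at most $2n+1-2k-i$ zeros in $(0,1)$. Let $\chi$ be its sign polynomial.

Suppose that $k+i\ge1$. Then $y^k\chi$ has degree at most $2n$, so $\int_\varepsilon^1y^k\chi F\,d\nu=0$. Along the sequence, $y^kQ_2/P_2$ and $y^{k+i}Q_1/P_1$ are uniformly bounded on $(0,1)$. If $i=0$, the integrand is therefore uniformly bounded. If $i=1$, then $F_*$ is positive near zero, and so is $\chi$. The term $y^{k+\delta}\chi Q_1/P_1$ is then nonnegative on a fixed neighborhood of zero and uniformly bounded outside it. In both cases the integrand is bounded below by a constant. Fatou's lemma gives $\int_0^1y^k\chi F_*\,d\nu\le0$, which contradicts the choice of $\chi$.

Hence $k=i=0$. Now $F$ is uniformly bounded, and \eqref{orth} passes to the limit. So $F_*$ is orthogonal on $(0,1)$ to all polynomials of degree at most $2n$, and it has at least $2n+1$ zeros. This forces $c_*>0$. By Lemma \ref{L1}, applied after cancelling common factors, it also forces $\cN_*$ and $\cD_*$ to be coprime and of exact degree $n$. Thus
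\[
f_1=y^{-d_1}\frac{Q_{1*}}{P_{1*}},\qquad f_2=c_*y^{-d_2}\frac{Q_{2*}}{P_{2*}}
\]
are spectral densities of regular ARFIMA models of orders $p,q$. Since $f_1-f_2=y^{-d_2}F_*$, their autocovariances agree at lags $0,\dots,2n$.

\medskip
\textbf{Part (ii).} Let $d\nu=y^{-d-1/2}(1-y)^{-1/2}dy$ and apply Lemma \ref{L2} to $\log y$. Because $(1-y)/\ell_b=(1+b)^2/(y+b)-(1+b)$, a positive multiple of $\log y-R$, continuous in $x$, has the form
\[
s=c\log y+\beta_0+\sum_{j=1}^n\beta_j\frac{1-y}{\ell_{b_j}},\qquad c,\beta_1,\dots,\beta_n>0,\quad c+|\beta_0|+\sum_{j=1}^n\beta_j=1 .
\]
Put $P=\prod_{j\le p}\ell_{b_j}$, $Q=\prod_{j>p}\ell_{b_j}$ and $F_x=ysQ/P$. Take $x=x(\varepsilon)$ and pass to a sequence $\varepsilon\to0$ along which $c$ and all $\beta_j,b_j$ converge. Suppose that exactly $b_1,\dots,b_k$ tend to zero. Let $\bar\beta=\sum_{j=1}^k\beta_{j*}$, and put $i=1$ if $\bar\beta>0$ and $i=0$ otherwise.

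The limit $s_*$ is not identically zero. Otherwise its behavior at zero would give $\bar\beta=c_*=0$, its value at one would give $\beta_{0*}=0$, and the other $\beta_{j*}$ would vanish by positivity, against the normalization. Moreover,
\begin{equation}\label{sder}
s_*'=\frac{c_*}y-\frac{\bar\beta}{y^2}-\sum_{j>k}\frac{\beta_{j*}}{\ell_{b_{j*}}^2}.
\end{equation}
Multiplication by $y^{1+i}\prod_{j>k}\ell_{b_{j*}}^2$ gives a polynomial of degree at most $2(n-k)+i$. So $s_*$ has at most $2(n-k)+i+1$ zeros in $(0,1)$. Let $\chi$ be its sign polynomial.

Suppose that $k\ge1$. Then $y^{k-i}\chi$ is a polynomial of degree at most $2n$, and it can be used in \eqref{orth}. The integrand is
\[
\chi\cdot y^{1-i}s\cdot y^kQ/P,
\]
whose last factor is nonnegative and uniformly bounded. If $i=0$, then $ys$ is uniformly bounded as well. If $i=1$, then $\chi>0$ near zero, $s\ge\log y-1$, and $s$ is uniformly bounded away from $y=0$. In both cases the integrand is bounded below by a fixed $\nu$-integrable function. Fatou's lemma gives a contradiction as before.

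Hence $k=0$, the functions $F$ are uniformly bounded, and
\begin{equation}\label{orth2}
\int_0^1y^js_*\frac{Q_*}{P_*}\,d\nu=0,\qquad j=1,\dots,2n+1 .
\end{equation}
So $s_*$ has at least $2n+1$ zeros, and $s_*'$ has at least $2n$ without vanishing identically. If $c_*=0$, then $s_*$ is a nonzero constant, or else $n\ge1$ and $s_*$ is strictly decreasing. Both are impossible, so $c_*>0$. If the $b_{j*}$ included only $n'<n$ distinct finite values, then \eqref{sder} would have a numerator of degree at most $2n'+1<2n$. Thus the $b_{j*}$ are finite, positive and distinct, and $f=y^{-d}Q_*/P_*$ is the spectral density of a regular model.

Finally, vary $d$, the logarithm of the scale and the $b_j$ in the family of multiples of $y^{-d}\prod_{j>p}(y+b_j)/\prod_{j\le p}(y+b_j)$. The derivatives of $\log f$ are $-\log y$, $1$ and $\pm1/(y+b_j)$. Hence $-s_*/c_*=\partial_u\log f$ for a direction $u$ with $d$-component $1$. Since $1-\cos k\omega$ is a combination of $y,\dots,y^k$, Equation \eqref{orth2} gives the claim. \qed

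\section{Proof of Proposition \ref{P3}}

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For an even integrable $g$, let $\Sigma(g)$ be the $T\times T$ matrix with entries $\int e^{i(s-t)\omega}g\,d\omega$, and put $\Sigma=\Sigma(f)$. Write $Y=(Y_1,\dots,Y_T)'=\Psi\xi$, where $\xi=(a_t/\sigma)_{t\in\mathbb Z}$, so that $\Psi\Psi'=\Sigma$. When $Ea_t^4<\infty$ we use the elementary bound
\begin{equation}\label{var}
\Var(\xi'K\xi)\le(2+|\kappa|)\|K\|_F^2 .
\end{equation}

Let $G$ be symmetric with rank at most $r$ and $\|G\|\le2$, and let $H_G$ be the projection on its range. For every $L>0$,
\begin{align}
|\tr G\Sigma(g)|&\le2\tr H_G\Sigma(|g|)\le4\pi Lr+2T\int_{|g|>L}|g|\,d\omega,\label{b1}\\
\|G\Sigma(g)\|_F&\le4\pi L\sqrt r+2\Big(2\pi T\int_{|g|>L}g^2d\omega\Big)^{1/2}.\label{b2}
\end{align}
The first inequality follows from $|z^*Gz|\le2z^*H_Gz$ with $z=(e^{it\omega})_{t\le T}$. For the others, split $g$ according to whether $|g|\le L$, and use $\|\Sigma(g)\|\le2\pi\sup|g|$, $\tr\Sigma(g)=T\int g$ and $\|\Sigma(g)\|_F^2\le2\pi T\int g^2$. If $r=o(T)$, let $T\to\infty$ and then $L\to\infty$. This shows that the traces in \eqref{b1} are $o(T)$ for $g\in L^1$, and that the norm in \eqref{b2} is $o(\sqrt T)$ for $g\in L^2$.

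Let $H$ be the projection on $\cZ_T$ and $M=I-H$, so that $e=MY$. Let $S_k$ be the symmetric matrix with $z'S_kz=\sum_tz_tz_{t+k}$, and put $\tilde\gamma_k=Y'S_kY/(T-k)$. Then $E\tilde\gamma_k=\gamma_k$ and
\[
\hat\gamma_k-\tilde\gamma_k=\frac{Y'G_kY}{T-k},\qquad G_k=MS_kM-S_k,
\]
where $\|G_k\|\le2$ and $G_k$ has rank at most $2r_T$.

\textbf{Parts (i) and (ii).} On a compact subset of $\cL$, the function $f$ and its first two derivatives in $\lambda$ are bounded by a multiple of $y^{-b}$ for some $b<1/2$. Apply \eqref{b1} to $f$ and to its first derivatives. Since $\gamma_0$ is bounded away from zero, this gives (i). It also gives $E|Y'G_kY|\le2\tr H_{G_k}\Sigma=o(T)$, uniformly on compact sets. The ergodic theorem for $\tilde\gamma_k$ then gives (ii).

\textbf{Part (iii).} We use the theorem of Hannan (1976) in the following form. If a stationary, purely nondeterministic linear process has i.i.d.\ innovations with finite fourth moment and a square integrable spectral density, then $\sqrt T(\tilde\gamma_k-\gamma_k)_{0\le k\le m}\to N(0,V)$ in distribution. Here $f\in L^2$ because $d<1/4$. By \eqref{var} and \eqref{b2},
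\[
\Var(Y'G_kY)\le(2+|\kappa|)\tr(G_k\Sigma G_k\Sigma)\le(2+|\kappa|)\|G_k\Sigma\|_F^2=o(T).
\]
Thus $\hat\gamma_k-E\hat\gamma_k=\tilde\gamma_k-\gamma_k+o_P(T^{-1/2})$.

\textbf{Part (iv).} For $z\in\mathbb R^T$, extended by zero, let $\Delta_kz=(z_t-z_{t-k})_{t\in\mathbb Z}$. Then $\|\Delta_k\|\le2$ and $|\Delta_kz|\le k|\Delta_1z|$. Define
\begin{equation}\label{w}
\hat w_k=\frac{|\Delta_ke|^2}{2T}=\hat\gamma_0-\Big(1-\frac kT\Big)\hat\gamma_k .
\end{equation}
Since $E|\hat w_k-\hat v_k|=O(1/T)$, it suffices to treat $\hat w_k$.

We have $\|\Delta_k\Psi\|=O(1)$. Indeed, apart from $2k$ end entries of variance $\gamma_0$, the nonzero entries of $\Delta_kY$ come from a stationary process with bounded spectral density $|1-e^{ik\omega}|^2f$. Now
\[
|\Delta_ke|^2=|\Delta_kY|^2-2(\Delta_kY)'\Delta_kHY+|\Delta_kHY|^2 .
\]
By \eqref{S} and \eqref{b1}, the last term has expectation at most $k^2c_0T^{-1/2}\tr H\Sigma=o(\sqrt T)$. By \eqref{var}, the middle term has variance $O(\|\Delta_k\Psi\|^2\|H\Psi\|_F^2)=O(\tr H\Sigma)=o(T)$. After centring, both terms are $o_P(\sqrt T)$.

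The ratio $(1-\cos k\omega)/(2-2\cos\omega)$ is a cosine polynomial. Up to an error $O(1/T)$ in $L^1$, the variable $|\Delta_kY|^2/(2T)$ is the corresponding linear combination of the known-mean sample autocovariances of $Y_t-Y_{t-1}$. This process has the bounded spectral density $(2-2\cos\omega)f$, so Hannan's theorem gives the limit $N(0,V^*)$.

These error bounds are uniform on compact subsets of $\cL$, and so is the bound $\Var|\Delta_kY|^2=O(T)$ given by \eqref{var}. Hence $\sqrt T(\hat v-E\hat v)=O_P(1)$ under $\lambda_T\to\lambda$. With common innovations, $Y_t(\lambda_T)-Y_t(\lambda)\to0$ in $L^2$, uniformly in $t$. So the conclusion of (ii) also holds along $\lambda_T$. \qed

\section{Proofs of Theorems \ref{T1}, \ref{T2} and \ref{T3}}

\textbf{Theorem \ref{T1}.} By Proposition \ref{P3}, the criterion \eqref{crit} converges in probability, uniformly on $\Lambda$, to the continuous function
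\begin{equation}\label{lim}
(\varrho(\lambda_0)-\varrho(\lambda))'W(\varrho(\lambda_0)-\varrho(\lambda)).
\end{equation}
By compactness, the distance from $\hat\lambda$ to the zero set of this function tends to zero in probability. By Proposition \ref{P1}, that set lies in $\{d=d_0\}$, and it equals $\{\lambda_0\}$ if $\lambda_0$ is regular. \qed

\medskip
\textbf{Theorem \ref{T2}.} With probability tending to one, $\hat\lambda$ is interior and $D_T(\hat\lambda)'W_T(\hat\varrho-\varrho_T(\hat\lambda))=0$, where $D_T$ is the Jacobian of $\varrho_T$. Proposition \ref{P3}(i) gives $D_T(\hat\lambda)=D+o_P(1)$ and $\varrho_T(\hat\lambda)-\varrho_T(\lambda_0)=(D+o_P(1))(\hat\lambda-\lambda_0)$. The matrix $D'WD$ is invertible by Proposition \ref{P1}. Therefore
\begin{equation}\label{lin}
\hat\lambda-\lambda_0=\big((D'WD)^{-1}D'+o_P(1)\big)W_T(\hat\varrho-\varrho_T(\lambda_0)).
\end{equation}
The definition of $\rho_{T,k}$ gives the exact identity
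\[
\hat\rho_k-\rho_{T,k}(\lambda_0)=\frac{(\hat\gamma_k-E\hat\gamma_k)-\rho_{T,k}(\lambda_0)(\hat\gamma_0-E\hat\gamma_0)}{\hat\gamma_0}.
\]
By Proposition \ref{P3}(iii), $\sqrt T(\hat\varrho-\varrho_T(\lambda_0))\to N(0,C)$, since the terms in $\kappa$ cancel. Insert this in \eqref{lin}. \qed

\medskip
\textbf{Theorem \ref{T3}.} All entries of $\one-\varrho(\lambda)$ are positive. So $\hat\Pi\to\Pi$ in probability, and the criterion converges uniformly to \eqref{lim} with $W_0$ in place of $W$. This limit vanishes only if $\one-\varrho(\lambda)$ is a positive multiple of $\one-\varrho(\lambda_0)$. In that case the innovation variances can be chosen so that the two models have the same $v_1,\dots,v_m$.

The autocovariance of $Y_t-Y_{t-1}$ at lag $k$ is $v_{k+1}-2v_k+v_{k-1}$, where $v_0=0$ and $v_{-1}=v_1$. The two differenced processes therefore have the same autocovariances up to lag $m-1\ge2n+1$. They are ARFIMA processes with memory parameters lowered by one, and Proposition \ref{P1} gives $\lambda=\lambda_0$. Thus $\hat\lambda$ is consistent.

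Similarly, if $\Pi Du=0$, we can append to $u$ a $\sigma^2$-component such that $\partial_uv=0$. The first $m-1$ autocorrelations of the differenced process then have derivative zero in the direction $u$, and Proposition \ref{P1} gives $u=0$. So $D'W_0D$ is invertible, and \eqref{lin} holds with $W_0$ and $\hat\Pi W_T\hat\Pi$ in place of $W$ and $W_T$.

Since $\one-\hat\varrho=\hat v/\hat\gamma_0$, $\one-\varrho_T(\lambda_0)=E\hat v/E\hat\gamma_0$ and $\hat\Pi\hat v=0$, we have
\[
\hat\Pi(\hat\varrho-\varrho_T(\lambda_0))=-\frac{\hat\Pi(\hat v-E\hat v)}{E\hat\gamma_0}.
\]
As $\Pi v=0$, Proposition \ref{P3}(iv) shows that $\sqrt T$ times this vector converges to $N(0,\Pi C^*\Pi)$. This gives the limit law. Under $\lambda_T\to\lambda_0$, the criterion has the same limit. Expanding about $\lambda_T$ and using the last assertion of Proposition \ref{P3}(iv) gives $\hat\lambda-\lambda_T=O_P(T^{-1/2})$. \qed

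\section{Proof of Theorem \ref{T4}}

Closeness in distribution is not enough for this theorem, so we first give a criterion for closeness in total variation. General results of this type for Gaussian polynomials are due to Nourdin {\it et al.} (2013). For quadratic forms a direct argument suffices.

Let $K$ be a symmetric operator of finite rank, with eigenvalues $|\zeta_1|\ge|\zeta_2|\ge\cdots$. Put $\dist_N(K)=(\sum_{j>N}\zeta_j^2)^{1/2}$, its Frobenius distance from the operators of rank at most $N$. Then
\begin{equation}\label{dist}
\dist_N(K)\ge|\zeta_{N+1}|,\qquad \dist_N(K)^2\ge\|K\|_F^2-N\|K\|^2 .
\end{equation}
In this appendix $\xi$ is Gaussian, so $\Var(\xi'K\xi)=2\|K\|_F^2$.

\begin{lemma}\label{L3}
Let $U_T$ be random vectors in $\mathbb R^l$ such that $t'U_T$ equals $\xi'K_T(t)\xi$ plus a constant. If
\begin{equation}\label{nd}
\liminf_{T\to\infty}\inf_{|t|=1}\dist_{2l+1}(K_T(t))>0,
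\end{equation}
then for large $T$ their characteristic functions are bounded by a single integrable function. If two tight sequences have such a bound, and their characteristic functions differ by $o(1)$ at each point, then their total variation distance tends to zero.
\end{lemma}

\begin{proof}
Let $N=2l+1$, and let $\zeta_j$ be the eigenvalues of $K_T(t)$. The sum of $\zeta_{j_1}^2\cdots\zeta_{j_N}^2$ over ordered tuples of distinct indices is at least $\dist_N(K_T(t))^{2N}$. Hence, for some $c>0$ and all large $T$,
\[
|Ee^{it'U_T}|=\prod_j(1+4\zeta_j^2)^{-1/4}\le(1+c|t|^{2N})^{-1/4},
\]
which is integrable on $\mathbb R^l$. For the second assertion, Fourier inversion and dominated convergence show that the difference of the densities tends to zero uniformly. By tightness it tends to zero in $L^1$.
\end{proof}

\textbf{Part (i).} Take $\lambda_1,\lambda_2$ from Proposition \ref{P2}(i), with innovation variances such that $\gamma_0,\dots,\gamma_{2n}$ agree. The statistic $U_T=\sqrt T(\hat\gamma_k-\gamma_k)_{0\le k\le2n}$ is the same function of the data under both models, and it determines $\hat\rho_1,\dots,\hat\rho_{2n}$.

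Fix one of the two models. Applying \eqref{b2} to the projection on a leading eigenvector of $\Sigma$ gives $\|\Sigma\|=o(\sqrt T)$. Since $G_k$ has rank at most two, $E\hat\gamma_k-\gamma_k=o(T^{-1/2})$. By Proposition \ref{P3}(iii), $U_T\to N(0,V)$, and $V$ is positive definite because $\kappa=0$.

If $t_T\to t$ are unit vectors, then $\|K_T(t_T)\|=O(\|\Sigma\|/\sqrt T)\to0$. Convergence in distribution gives $\liminf2\|K_T(t_T)\|_F^2\ge t'Vt>0$. So \eqref{nd} follows from \eqref{dist}, and $U_T$ converges in total variation by Lemma \ref{L3}.

Let $\varphi_1,\varphi_2$ be the two limiting normal densities. For any estimator $\tilde d$ that is a function of $U_T$,
\[
P_{\lambda_1}\Big(\tilde d>\frac{d_1+d_2}2\Big)+P_{\lambda_2}\Big(\tilde d\le\frac{d_1+d_2}2\Big)\ge\int\min(\varphi_1,\varphi_2)-o(1).
\]
The integral is positive, which proves (i).

\medskip
\textbf{Part (ii).} Take $\eta_0=(\lambda_0,\sigma_0^2)$ and $u$ from Proposition \ref{P2}(ii), and let $\bar u$ be the $\lambda$-part of $u$. Put $\eta_T=\eta_0+h_Tu$ and $m=2n+1$. By \eqref{w}, the sample autocorrelations up to lag $m$ are a function of
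\[
U_T=\Big(T^{1-2d}(\hat\gamma_0-E_{\eta_0}\hat\gamma_0),\ \sqrt T(\hat w_k-E_{\eta_0}\hat w_k)_{1\le k\le m}\Big).
\]
The operators of its coordinates are
\[
K_0=T^{-2d}\Psi'M\Psi,\qquad K_k=\frac{(\Delta_kM\Psi)'(\Delta_kM\Psi)}{2\sqrt T},\quad1\le k\le m .
\]
Subtracting the sample mean changes only the $2k$ end entries of $\Delta_kY$, and $Ee_t^2\le4\gamma_0$. Therefore, uniformly near $\eta_0$,
\begin{equation}\label{ends}
\|\Delta_kM\Psi\|=O(1),\qquad E_\eta\hat w_k=v_k(\eta)+O(1/T).
\end{equation}
In particular, $\|K_k\|=O(T^{-1/2})$ and $\|K_k\|_F=O(1)$ for $k\ge1$.

For $b\in(1/4,1/2)$, the Fourier coefficients of $y^{-b}$ are $O(j^{2b-1})$, so $\|\Sigma(y^{-b})\|_F=O(T^{2b})$. Also $0\le g\le\bar g$ implies $\|\Sigma(g)\|_F\le\|\Sigma(\bar g)\|_F$. Hence $\|K_0\|_F=O(1)$ at $\eta_0$, and $U_T$ is tight under $\eta_0$.

\emph{Step 1: the means under $\eta_T$ and $\eta_0$ differ by $o(1)$.} The derivative of $E_\eta\hat\gamma_0$ is bounded, so the first coordinate changes by $O(T^{1-2d}|h_T|)=o(1)$. Since $\partial_uv_k=0$ at $\eta_0$, Equation \eqref{ends} shows that the other coordinates change by $O(\sqrt Th_T^2+T^{-1/2})=o(1)$.

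\emph{Step 2: the operators differ by $o(1)$ in Frobenius norm.} Fix $b$ with $d<b<\min(1/2,d+1/8)$. Let $\Gamma=\Psi_{\eta_T}-\Psi_{\eta_0}$. The mean value theorem for the transfer function gives $\Gamma\Gamma'=\Sigma(g_T)$ with $0\le g_T\le O(h_T^2)y^{-b}$. Both spectral densities are also $O(y^{-b})$ for large $T$. From the inequality $\|A_1'MA_2\|_F^2\le\|A_1A_1'\|_F\|A_2A_2'\|_F$, the change in $K_0$ has norm
\[
T^{-2d}\|\Gamma'M\Psi_{\eta_T}+\Psi_{\eta_0}'M\Gamma\|_F=O(|h_T|T^{2b-2d})=o(1).
\]
Since $\|\Gamma\|_F=O(|h_T|\sqrt T)$, Equation \eqref{ends} shows that the other $K_k$ change by $O(|h_T|)$.

\emph{Step 3: condition \eqref{nd} holds at $\eta_0$.} The matrix $\Delta_1'\Delta_1$ has eigenvalues $4\sin^2(\pi j/(2T+2))$, $j=1,\dots,T$. Let $z$ be a unit vector in the span of its first $j$ eigenvectors. The probability measure $d\nu_z=(2\pi)^{-1}|\sum_tz_te^{it\omega}|^2d\omega$ satisfies $\int4y\,d\nu_z=|\Delta_1z|^2\le(\pi j/T)^2$. Since $f$ is bounded below by a positive multiple of $y^{-d}$, Jensen's inequality gives
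\[
z'\Sigma z=2\pi\int f\,d\nu_z\ge c(T/j)^{2d}
\]
for some $c>0$. The vectors in this span with $Mz=z$ form a space of dimension at least $j-1$. The operators $K_0$ and $T^{-2d}M\Sigma M$ have the same nonzero eigenvalues. By the min--max principle, for each fixed $j$ the $j$th largest eigenvalue of $K_0$ is bounded away from zero for large $T$.

Now let $t_T\to t=(t_0,\dots,t_m)$ be unit vectors. If $t_0\ne0$, then $K_T(t_T)-t_0K_0\to0$ in operator norm, and the first bound in \eqref{dist} applies. If $t_0=0$, then $\|K_T(t_T)\|\to0$. In that case $t_T'U_T$ has a nondegenerate normal limit by Proposition \ref{P3}(iv), because $V^*$ is positive definite. The second bound in \eqref{dist} then applies. This proves \eqref{nd} at $\eta_0$, and Step 2 extends it to $\eta_T$.

With common innovations, Steps 1 and 2 show that the two versions of $U_T$ differ by $o(1)$ in $L^2$. By Step 3 and Lemma \ref{L3}, their total variation distance tends to zero.

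Finally, since $d>1/4$, we can choose $h_T$ with $\sqrt Th_T\to\infty$. An estimator of $d$ with error $O_P(T^{-1/2})$ under both $\lambda_0$ and $\lambda_0+h_T\bar u$ would distinguish the two laws with probability tending to one. This is impossible. \qed

\section*{References}

\begingroup
\leftskip 0.2in
\parindent -0.2in
\parskip 3pt

Chung, C.-F. \& Schmidt, P. (1995). The minimum distance estimator for fractionally integrated ARMA models. Working paper, Michigan State University.

Gonchar, A. A. \& L\'opez Lagomasino, G. (1978). On Markov's theorem for multipoint Pad\'e approximants. {\it Mathematics of the USSR-Sbornik} 34, 449--459.

Granger, C. W. J. \& Joyeux, R. (1980). An introduction to long-memory time series models and fractional differencing. {\it Journal of Time Series Analysis} 1, 15--29.

Hannan, E. J. (1976). The asymptotic distribution of serial covariances. {\it The Annals of Statistics} 4, 396--399.

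Hosking, J. R. M. (1981). Fractional differencing. {\it Biometrika} 68, 165--176.

Hosking, J. R. M. (1996). Asymptotic distributions of the sample mean, autocovariances, and autocorrelations of long-memory time series. {\it Journal of Econometrics} 73, 261--284.

Karlin, S. \& Studden, W. J. (1966). {\it Tchebycheff Systems: With Applications in Analysis and Statistics}. New York: Interscience.

Lana, G. C., Franco, G. C. \& Ndreca, S. (2018). Bias corrected minimum distance estimator for short and long memory processes. arXiv:1809.07415.

Mayoral, L. (2007). Minimum distance estimation of stationary and non-stationary ARFIMA processes. {\it Econometrics Journal} 10, 124--148.

Nourdin, I., Nualart, D. \& Poly, G. (2013). Absolute continuity and convergence of densities for random vectors on Wiener chaos. {\it Electronic Journal of Probability} 18, no.~22.

Tieslau, M. A., Schmidt, P. \& Baillie, R. T. (1996). A minimum distance estimator for long-memory processes. {\it Journal of Econometrics} 71, 249--264.

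Zevallos, M. \& Palma, W. (2013). Minimum distance estimation of ARFIMA processes. {\it Computational Statistics and Data Analysis} 58, 242--256.

\endgroup

\end{document}
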